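# Exact Monte Carlo from Lipschitz Diffusion Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse diffusion Monte Carlo samples an unnormalized density on $\mathbb R^d$ whose scores along the Ornstein–Uhlenbeck process are $L$-Lipschitz and whose second moment is at most $M$. Its original analysis also needs log-Sobolev inequalities for the posteriors. The best known bound without them grows like $\epsilon^{-O(L)}$ in the total variation error $\epsilon$. We remove the dependence on $\epsilon$ altogether. Under the two assumptions alone, an *exact* sample can be drawn with $(e^L(d+M))^{O(L)}$ expected queries, using either gradients only or function values only. The reason is that Lipschitz scores upgrade a second moment to an almost exponential tail. We also prove a matching lower bound. For large $L$, $d\ge L$ and $M\ge\max\{2d,L^4\}$, the optimal number of queries is $(M\min\{1/\epsilon,e^L\})^{\Theta(L)}$ for every $0\le\epsilon\le1/16$.

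## 1 Introduction

Diffusion models can generate from very general distributions once their scores are known (S. Chen et al., 2023). In Monte Carlo sampling the scores are not known, and the only access to the target $p_*\propto e^{-f_*}$ is through $f_*$. Huang et al. (2024a) bridged this gap with reverse diffusion Monte Carlo (rdMC), which estimates each score by sampling a posterior distribution. Their main theorem gives total variation (TV) error $\tilde O(\epsilon)$ under three hypotheses: the scores along the Ornstein–Uhlenbeck (OU) process are $L$-Lipschitz, the second moment is at most $M$, and the posteriors satisfy log-Sobolev inequalities (LSI).

Later work dropped the third hypothesis and reduced the cost to $\epsilon^{-O(L)}$ (Huang et al., 2024b; He et al., 2025). This rate looks natural. A second moment only locates all but an $\epsilon$ fraction of the mass within radius $\sqrt{M/\epsilon}$, and each doubling of the radius costs a factor $e^{O(L)}$. We therefore ask:

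<p align="center"><i>Under Lipschitz scores and a second moment, must the cost of sampling diverge as the error tends to zero?</i></p>

It need not. The cost stops growing at $\epsilon=e^{-\Theta(L)}$, and at that cost the error can be made zero.

| Work | Extra hypotheses | Queries |
|---|---|---|
| Huang et al. (2024a) | posterior LSI, from a tail condition | $\mathrm{poly}(d)\exp(\mathrm{poly}(1/\epsilon))$ |
| Huang et al. (2024b) | none | $\exp\big(O(L^3)\,\mathrm{polylog}\frac{Ld+M}{\epsilon}\big)$ |
| He et al. (2025) | none | $\big(\frac{Ld+M}{\epsilon^2}\big)^{O(L)}$ in expectation |
| Theorem 1 | none | $(e^L(d+M))^{O(L)}$ in expectation, with $\epsilon=0$ |

**Contributions.** Our main result is an exact sampler for this class of targets (Theorem 1). For fixed $L$ its cost is polynomial in $d$ and $M$. It rests on a structural fact: the two assumptions force tails of order $\exp(-r^\alpha)$ for every $\alpha<1$ (Proposition 1). We also show that the factor $e^{\Theta(L^2)}$ in the cost is necessary at high accuracy (Theorem 2). Together the two theorems determine the dependence on $\epsilon$ up to constants in the exponent.

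## 2 Preliminaries

We first review related work and then fix notation.

**Sampling with Lipschitz scores.** If only $f_*$ is smooth, the query complexity is exponential in $d$ (He and Zhang, 2025). The closest work to ours is He et al. (2025). They read the Lipschitz condition as a bound on posterior covariances, and use localization (Y. Chen and Eldan, 2022) to sample a single posterior whose noise level grows polynomially in $1/\epsilon$. We use both the covariance bound and the idea of a single posterior. For $\epsilon\ge e^{-L}$ our upper bound has the same form as theirs, so the improvement lies in the range $0\le\epsilon<e^{-L}$. They also prove a Poincaré inequality, but under the additional assumption that $\|x\|$ is sub-Gaussian. High-accuracy diffusion samplers such as that of F. Chen et al. (2026) are given the scores, which are unavailable here.

**Exact simulation.** Göbel et al. (2024) make a rapidly mixing finite chain exact by adding an expensive correction that is rarely run. Our inner loop follows their principle, and replaces their computation of transition probabilities by the Bernoulli factory of Huber (2016). Our gradient-only acceptance steps use Poisson coins (Beskos and Roberts, 2005; F. Chen et al., 2026) and the two-coin method of Gonçalves et al. (2017). These devices presuppose good mixing and control of the tails. Supplying the latter is the main task of this paper.

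**The OU process and its posteriors.** Let $p_t$ be the law at time $t$ of
$$\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad x_0\sim p_*.$$
Write $\varphi_s$ for the density of $\mathcal N(0,sI)$ and $\gamma$ for the standard Gaussian measure. For $\tau>0$ and $\theta\in\mathbb R^d$, let
$$\nu_{\tau,\theta}(x)\propto p_*(x)\exp\big(\langle\theta,x\rangle-\tau\|x\|^2/2\big).$$
For $\tau=1/(e^{2t}-1)$ these are the laws of $x_0$ given $x_t$, that is, the posteriors used by rdMC.

A value query returns $f_*(x)$, whose additive constant is arbitrary and unknown. A gradient query returns $\nabla f_*(x)$. Algorithms know $L$ and $M$, and may use real arithmetic and standard random variables. We take $L,M\ge1$ and put
$$K=L+1,\qquad H=2L(d+M).$$
The letters $C,c$ denote positive universal constants that may change from line to line.

## 3 The Exact Monte Carlo Approach

### 3.1 The score Jacobian is a posterior covariance

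We start from a standard identity.

**Lemma 1.** *Let $p$ be a probability density and $s>0$. Let $\Sigma_s(y)$ be the covariance of the law proportional to $p(x)\varphi_s(x-y)$. Then*
$$\nabla^2\ln(p*\varphi_s)(y)=\frac{\Sigma_s(y)-sI}{s^2}.$$
*Moreover, $\nabla^2\ln p_t(x)=(1+s)\nabla^2\ln(p_**\varphi_s)(e^tx)$ for $s=e^{2t}-1$.*

Hence, if all the scores are $L$-Lipschitz, then for all $s>0$ and all $\theta$,
$$\operatorname{Cov}(\nu_{1/s,\theta})\preceq\Big(s+\frac{Ls^2}{1+s}\Big)I\preceq Ks\,I.\tag{1}$$

### 3.2 Lipschitz scores versus heavy tails: intuition

Suppose that a fraction $e^{-k}$ of the mass lies far from the bulk. The OU process eventually merges it with the bulk. Near the place where they meet, the posterior is split between two distant locations, and its variance is of order $ks$. By (1), this cannot happen when $k\gg L$. So a polynomial tail can persist down to probability $e^{-O(L)}$, and no further.

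This suggests sampling one posterior, at a noise level that does not depend on $\epsilon$. On a large cube it is within a constant factor of $p_*$. Outside the cube, $p_*$ is small enough to be restored by a rejection step.

### 3.3 Algorithms

Given an integer $R\ge2\sqrt M$, set
$$\Omega=[-R,R]^d,\qquad \tau=\frac1{dR^2},\qquad V(x)=f_*(x)+\frac\tau2\|x\|^2,\qquad \pi=\nu_{\tau,0}\propto e^{-V}.$$
Let $\pi_\Omega$ be $\pi$ conditioned on $\Omega$. Let $g(y)=\prod_{i=1}^d\frac32(1+|y_i|)^{-4}$, a probability density with second moment $d$.

> **Algorithm 1 (outer loop).** Input: $R$, and a mode, *truncated* or *exact*. Repeat until a point is returned:
> 1. Draw $x\sim\pi_\Omega$ with Algorithm 2, and toss a fair coin.
> 2. On heads, return $x$ with probability $\exp(\tau\|x\|^2/2-3)$.
> 3. On tails, in exact mode only, draw $y\sim g$. If $x\in[0,1]^d$ and $y\notin\Omega$, return $y$ with probability $\exp(V(x)-f_*(y)-3)/g(y)$.

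The inner loop divides $\Omega$ into small cells. Let $\bar\pi$ be the law of the cell under $\pi_\Omega$, and let $\Pi$ be the matrix whose rows all equal $\bar\pi$. From a random walk for $\pi$ we build a chain $Q$ on the cells with $\bar\pi Q=\bar\pi$ and $Q\le\frac54\Pi$ entrywise. Then $Q'=3\Pi-2Q$ is also a Markov chain, although it is much more expensive to simulate. The cells, $Q$ and an odd integer $m$ are specified in Appendix B.3.

> **Algorithm 2 (inner loop).**
> 1. Start from any cell.
> 2. With probability $2^m/(2^m+1)$ take $m$ steps of $Q$. Otherwise take $m$ steps of $Q'$.
> 3. Return a draw from $\pi$ conditioned on the final cell.

## 4 Analyses and Examples

We use the two standing assumptions of Huang et al. (2024a), and nothing else.

- **[A1]** For every $t\ge0$, the map $\nabla\ln p_t$ is $L$-Lipschitz.
- **[A2]** $\mathbb E_{p_*}\|x\|^2\le M$.

### 4.1 Overall query complexity

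**Theorem 1.** *Assume [A1] and [A2], and let $0\le\epsilon\le1$. For a suitable $R$ and mode, the output of Algorithm 1 is within TV distance $\epsilon$ of $p_*$, and the expected number of queries is at most*
$$\big(H\min\{1/\epsilon,\,e^L\}\big)^{CL}.$$
*In particular, $(e^LH)^{CL}$ expected queries produce a sample whose law is exactly $p_*$. Gradient queries alone suffice, and so do value queries alone.*

Compared with the main theorem of Huang et al. (2024a), there is no LSI hypothesis, no failure probability and no sampling error. The proof combines two propositions. The first makes Section 3.2 rigorous.

**Proposition 1.** *Assume [A1] and [A2]. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that with $R_\alpha=e^{C_\alpha L}\sqrt{dM}$,*
$$p_*(\|x\|>r)\le\exp\big(-(r/R_\alpha)^\alpha\big)\qquad\text{for all }r\ge R_\alpha.$$

**Proposition 2.** *Assume [A1] and [A2]. For every integer $R\ge2\sqrt M$, Algorithm 2 returns an exact sample from $\pi_\Omega$ using at most $(LdR)^{CL}$ expected queries of either type.*

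*Example: sub-linear potentials.* Consider $p_*\propto\exp(-(1+\|x\|^2)^a)$ with $0<a<1/2$, the heavy-tailed example of Huang et al. (2024a). Its tail is $\exp(-(1+o(1))r^{2a})$. Taking $\alpha>2a$ in Proposition 1 shows that it violates [A1] for every finite $L$. For such targets, the Lipschitz constant on $[0,T]$ must diverge with $T$.

### 4.2 Optimality

**Theorem 2.** *There are universal constants $L_0,c>0$ with the following property. Let $L\ge L_0$, $d\ge L$, $M\ge\max\{2d,L^4\}$ and $0\le\epsilon\le1/16$. Suppose that a randomized algorithm, with both value and gradient queries, has TV error at most $\epsilon$ on every target satisfying [A1] and [A2]. Then on some such target its expected number of queries is at least*
$$\big(M\min\{1/\epsilon,\,e^L\}\big)^{cL}.$$

In this range $\ln H\asymp\ln M$. The logarithm of the optimal query complexity is therefore
$$\Theta\big(L\ln M+L\min\{L,\ln(1/\epsilon)\}\big).$$

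**Conclusion.** Lipschitz scores along the whole OU process constrain the tails of the target as well as its local shape. As a result, the cost of sampling saturates at $\epsilon=e^{-\Theta(L)}$, and exact sampling is possible at that cost. Our constants are large and we make no claim of practical efficiency. The sharp constant in the exponent remains open.

## Appendix A. Proof Sketch

For Proposition 1 we track the mass by which the diffused target exceeds a multiple of the Gaussian. The second moment makes this excess $e^{-k}$ with $k\asymp L$ after OU time $\frac12\ln M+O(L)$. Lemma 2 shows that a constant amount of further time then multiplies $k$ by a constant. Iterating gives the tail bound.

For Proposition 2, the bound (1) makes $\pi$ a Lipschitz image of a Gaussian, so a random walk has a spectral gap (Lemma 3). In Algorithm 2 the biases of $Q^m$ and $Q'^m$ cancel exactly. Theorem 1 follows once Proposition 1 shows that the probability in step 3 of Algorithm 1 is legitimate.

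For Theorem 2 we give the target a polynomial tail over about $\min\{L,\ln(1/\epsilon)\}$ dyadic scales. At the largest scale we hide mass in a random Riesz product.

## Appendix B. Main Proofs

### B.1 Proof of Lemma 1

Up to an additive constant,
$$\ln(p*\varphi_s)(y)=-\frac{\|y\|^2}{2s}+\ln\int p(x)\,e^{\langle x,y\rangle/s-\|x\|^2/(2s)}\,\mathrm dx.$$
Differentiating twice gives the first identity. The second holds because $e^tx_t$ has density $p_**\varphi_s$. ∎

### B.2 Proof of Proposition 1

Let $X=x-\mathbb Ex$ with $x\sim p_*$, and let $Z\sim\gamma$ be independent of $X$. The density of $\sqrt\tau X+Z$ with respect to $\gamma$ is
$$U_\tau(z)=\mathbb E\exp\big(\sqrt\tau\langle X,z\rangle-\tau\|X\|^2/2\big).$$
By convexity of the TV distance,
$$\int(U_\tau-1)_+\,\mathrm d\gamma\le\sqrt\tau\,\mathbb E\|X\|\le\sqrt{\tau M}.\tag{2}$$

Set $B=17^{1/(1-\alpha)}$ and, for $j\ge0$,
$$k_j=4096\,KB^{j+1},\qquad \tau_j=\frac{e^{-2k_0}}{M(17B)^j}.$$
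We claim that
$$\int(U_{\tau_j}-3^j)_+\,\mathrm d\gamma\le e^{-k_j}.\tag{3}$$
For $j=0$ this is (2). The inductive step is Lemma 2 with $b=3^j$. That lemma applies because $\ln(6\cdot3^j)\le2(j+1)\le2B^j$.

Let $\rho_j=\sqrt d+2\sqrt{k_j}$. Gaussian concentration gives $\gamma(\|z\|>\rho_j)\le e^{-2k_j}$. By (3),
$$\mathbb P\big(\|\sqrt{\tau_j}X+Z\|>\rho_j\big)\le3^je^{-2k_j}+e^{-k_j}\le2e^{-k_j}.$$
Given $X$, the event $\langle X,Z\rangle\ge0$ has probability at least $1/2$, and on it $\|\sqrt{\tau_j}X+Z\|\ge\sqrt{\tau_j}\|X\|$. Hence
$$\mathbb P\big(\|X\|>\rho_j/\sqrt{\tau_j}\big)\le4e^{-k_j}.$$

Put $R'=4\sqrt{dMk_0}\,e^{k_0}$. Since $\sqrt{17}\,B\le B^{1/\alpha}$,
$$\rho_j/\sqrt{\tau_j}+\|\mathbb Ex\|\le R'(17B^2)^{j/2}\le R'B^{j/\alpha}.$$
For $r\ge R'$ choose $j$ with $B^j\le(r/R')^\alpha<B^{j+1}$. Then
$$p_*(\|x\|>r)\le4e^{-k_j}\le\exp\big(-(r/R')^\alpha\big).$$
Finally, $R'\le e^{C_\alpha L}\sqrt{dM}$, and enlarging $R'$ preserves the conclusion. ∎

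### B.3 Proof of Proposition 2

**Cells.** We have $p_*(\Omega)\ge3/4$, and $e^{-\tau\|x\|^2/2}\ge e^{-1/2}$ on $\Omega$. Therefore $\pi(\Omega)\ge1/2$. By Lemma 5(i), $\|\nabla V\|\le2KR\sqrt d$ on $\Omega$. So $V$ oscillates by at most $D=4KdR^2$ on $\Omega$.

Divide $\Omega$ into cubes $\Omega_1,\dots,\Omega_N$ of side $1/\lceil2KdR\rceil$. On each of them $V$ oscillates by at most $1$. With $\zeta=e^{-D-2}/N$,
$$\bar\pi_i=\pi_\Omega(\Omega_i)\ge\zeta,\qquad \ln(1/\zeta)\le CKd^2R^2.$$

All coins that involve $V$ are flipped with Lemma 6. We use two rejection samplers.

- To draw from $\pi$ conditioned on a cell with center $z$, propose $u$ uniformly in the cell and accept with probability $e^{V(z)-V(u)-3}$. This costs $O(1)$ expected queries.
- To draw slowly from $\bar\pi$, propose $u$ uniformly in $\Omega$, accept with probability $e^{V(0)-V(u)-D-2}\ge\zeta^2$, and report the cell of $u$. Each coin costs $O(D)=O(1/\zeta)$, so the expected total is $O(\zeta^{-3})$.

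**The chain $Q$.** Let $P$ and $\lambda$ be as in Lemma 3, and let $n_1=\lceil\lambda^{-1}\ln(4/\zeta)\rceil$. Define a chain $S$ on the cells as follows. From cell $i$, draw a point from $\pi$ conditioned on $\Omega_i$ and run $n_1$ steps of $P$. Move to the cell of the endpoint, or stay at $i$ if the endpoint is outside $\Omega$.

Since $P$ is reversible for $\pi$, the chain $S$ is reversible for $\bar\pi$. The spectral gap and the bound $\pi(\Omega_i)\ge\zeta/2$ give
$$S(i,j)\ge\pi(\Omega_j)\Big(1-\frac{(1-\lambda)^{n_1}}{\sqrt{\pi(\Omega_i)\pi(\Omega_j)}}\Big)\ge\frac{\pi(\Omega_j)}2\ge\frac{\bar\pi_j}4.$$
Let $Q=S^{n_2}$ with $n_2=\lceil4\ln(4/\zeta)\rceil$. This minorization implies
$$Q(i,j)\le\bar\pi_j+(3/4)^{n_2}\le\tfrac54\bar\pi_j.$$
From any cell, one step of $Q$ costs at most $\kappa=Cn_1n_2$ expected queries.

**Exactness.** We have $Q'=\Pi-2(Q-\Pi)$ and $\Pi(Q-\Pi)=(Q-\Pi)\Pi=0$. For odd $m$ it follows that
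$$Q^m=\Pi+(Q-\Pi)^m,\qquad Q'^m=\Pi-2^m(Q-\Pi)^m.$$
Hence
$$\frac{2^mQ^m+Q'^m}{2^m+1}=\Pi.$$
So the final cell in Algorithm 2 has law $\bar\pi$, and the output has law $\pi_\Omega$.

**Simulating $Q'$.** From cell $i$, propose $j\sim\bar\pi$ with the slow sampler. Reject it with probability $2Q(i,j)/(3\bar\pi_j)\le5/6$. A trial is accepted with probability $1/3$, and the accepted cell has law $Q'(i,\cdot)$.

It remains to produce the rejection coin. Draw $y$ from $\pi$ conditioned on $\Omega_j$, draw $u$ uniformly in $\Omega$, and flip a coin of probability $e^{V(y)-V(u)-D-2}$. It succeeds with overall probability
$$e^{-D-2}\,\frac{|\Omega_j|}{\int_{\Omega_j}e^{-V}}\cdot\frac{\int_\Omega e^{-V}}{|\Omega|}=\frac\zeta{\bar\pi_j}.$$
Require in addition that an independent $Q$-step from $i$ lands in $j$. This gives a coin of probability $\zeta Q(i,j)/\bar\pi_j$. Lemma 7(iii), with multiplier $2/(3\zeta)$ and slack $1/6$, converts $O(1/\zeta)$ expected flips of it into the rejection coin. Thus one step of $Q'$ costs $O(\kappa\zeta^{-3})$ expected queries.

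**Cost.** Let $m$ be the least odd integer with $2^m\ge\zeta^{-3}$. The expected cost of Algorithm 2 is at most
$$Cm\kappa(1+2^{-m}\zeta^{-3})\le C\lambda^{-1}\ln^3(1/\zeta)\le(LdR)^{CL},$$
because $\lambda^{-1}=CKd\,(4KdR^2)^K$. ∎

### B.4 Proof of Theorem 1

Let $Z_\Omega=\int_\Omega e^{-V}$. In one round, step 2 returns a point $z\in\Omega$ with sub-probability density
$$\frac{e^{-3}}{2Z_\Omega}\,e^{-f_*(z)}.\tag{4}$$
Since $Z_\Omega\le\int_\Omega e^{-f_*}$, the expected number of rounds is at most $2e^3$.

**The case $\epsilon\ge e^{-L}$.** Use truncated mode with $R=\lceil2\sqrt{M/\epsilon}\rceil$. By (4) the output has law $p_*$ conditioned on $\Omega$, so the TV error is at most $M/R^2\le\epsilon$. By Proposition 2 and Wald's identity, the cost is at most $(H/\epsilon)^{CL}$.

**The case $\epsilon<e^{-L}$.** Use exact mode with $R=\lceil2R_{1/2}(C'H^2)^2\rceil$, where $C'$ is a large universal constant. Then $R\le(e^LH)^C$.

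We first check that step 3 can be carried out. For $y\notin\Omega$ write $\|y\|=2R_{1/2}u^2$, so that $u\ge C'H^2$. Then $\|y\|-\sqrt d/2\ge R_{1/2}u^2$, and $g(y)\ge(1+\|y\|)^{-4d}$. Lemma 5(iii) and Proposition 1 give
$$\ln\frac{p_*(y)}{g(y)}\le\frac{Ld}8-u+4d\ln(3R_{1/2}u^2)\le CH^2-\frac u2.$$
The last step uses $\ln R_{1/2}\le CH$ and $8d\ln u\le u/2+128d^2$. By Lemma 5(ii), if $C'$ is large enough then $p_*(y)\le p_*(x)g(y)$ for all $x\in[0,1]^d$. The probability in step 3 is therefore
$$e^{\tau\|x\|^2/2-3}\,\frac{p_*(y)}{p_*(x)g(y)}\le e^{-2}.$$
So Lemma 6 applies. Averaged over $y\sim g$, this coin costs $O(Ld)$ queries.

Step 3 returns a point $z\notin\Omega$ with sub-probability density
$$\frac12\,g(z)\int_{[0,1]^d}\frac{e^{-V(x)}}{Z_\Omega}\cdot\frac{e^{V(x)-f_*(z)-3}}{g(z)}\,\mathrm dx=\frac{e^{-3}}{2Z_\Omega}\,e^{-f_*(z)}.$$
This is the same expression as (4), so the output has law exactly $p_*$. By Proposition 2 and Wald's identity, the cost is at most $(e^LH)^{CL}$. ∎

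### B.5 Proof of Theorem 2

As in He and Zhang (2025), we hide mass where queries are unlikely to land. To preserve [A1] we use lacunary Riesz products, a classical source of singular doubling measures (Beurling and Ahlfors, 1956).

**Construction.** We fix a small constant $c_2$, then a small $c_1\le c_2$, and finally a large $L_0$. Put
$$k=\lfloor c_1L\rfloor,\quad J=\min\Big\{k,\Big\lfloor\log_8\frac1{16\epsilon}\Big\rfloor\Big\},\quad \sigma^2=\frac{c_24^JM}k,\quad n=\Big\lfloor\log_4\frac\sigma L\Big\rfloor,$$
with $J=k$ when $\epsilon=0$. Let $v_j=4^{-j}\sigma^2$. Since $\sigma^2\ge4^JM/L$ and $M\ge L^4$,
$$v_J\ge L^2,\qquad \frac{4^n}\sigma\le\frac1L,\qquad n\ge\frac J2+\frac{\log_4M}8-1.\tag{5}$$

For $x\in\mathbb R^k$ define
$$e_j(x)=8^j(1+4^j)^{k/2}e^{-\|x\|^2/(2v_j)},\qquad w_0=1+\sum_{j=0}^Je_j.$$
Note that $e_j\varphi_{\sigma^2}=8^j\varphi_{\sigma^2/(1+4^j)}$. For phases $\xi\in[0,2\pi)^{k\times n}$ define
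$$W_\xi(x)=\prod_{i=1}^k\prod_{j=1}^n\Big(1+\frac12\cos\Big(\frac{4^jx_i}\sigma+\xi_{ij}\Big)\Big),\qquad Z_\xi=\int W_\xi\,\varphi_{\sigma^2}.$$
Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $[0,1/4]$ and $\chi(u)=u-1/2$ for $u\ge3/4$. Then $(u-1/2)_+\le\chi(u)\le u$. Let
$$w_\xi=w_0+\chi(W_\xi/Z_\xi).$$

For $(x,x')\in\mathbb R^k\times\mathbb R^{d-k}$, consider the potential
$$f_\xi(x,x')=-\ln w_\xi(x)+\frac{\|x\|^2}{2\sigma^2}+\frac{\|x'\|^2}2.$$
Define the reference potential $f_0$ in the same way from $w_0$. By Lemma 4, all these targets satisfy [A1] and [A2], and $Z_\xi\ge2^{-k}$.

**The hidden set has noticeable mass.** Let $E_\xi=\{(x,x'):W_\xi(x)\ge Z_\xi/4\}$. The potentials $f_\xi$ and $f_0$ agree on the complement of $E_\xi$, which is open. We have
$$\int\chi(W_\xi/Z_\xi)\,\varphi_{\sigma^2}\ge\frac12,\qquad \int w_\xi\,\varphi_{\sigma^2}\le4\cdot8^J.$$
So the target with potential $f_\xi$ gives $E_\xi$ mass at least $8^{-J}/8$. Since $\epsilon\le8^{-J}/16$, the algorithm run on $f_\xi$ outputs a point of $E_\xi$ with probability at least $8^{-J}/16$.

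**The hidden set is hard to find.** Choose the phases independently and uniformly. Let $\rho=\mathbb E\sqrt{1+\frac12\cos\xi_{11}}$, which is less than $1$ by strict concavity. For any fixed point, Markov's inequality applied to $\sqrt{W_\xi(x)}$ gives
$$\mathbb P_\xi\big((x,x')\in E_\xi\big)\le\mathbb P_\xi\big(W_\xi(x)\ge2^{-k-2}\big)\le2^{k/2+1}\rho^{kn}.$$

Run the algorithm on $f_0$ and on $f_\xi$ with the same internal randomness. If the second run outputs a point of $E_\xi$, then the first run queries or outputs a point of $E_\xi$. The first run is independent of $\xi$. If it makes $N_0$ expected queries, a union bound yields
$$(N_0+1)\,2^{k/2+1}\rho^{kn}\ge8^{-J}/16.$$
Since $J\le k$, this gives $\ln(N_0+1)\ge ckn-Ck$. Now use (5) and $J\ge c\min\{L,\ln(1/\epsilon)\}-C$. For $L_0$ large we obtain
$$\ln N_0\ge cL\big(\ln M+\min\{L,\ln(1/\epsilon)\}\big).\qquad∎$$

## Appendix C. Important Lemmas

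**Lemma 2 (Self-improvement of the excess mass).** *Assume [A1] and [A2], and let $U_\tau$ be as in Appendix B.2. Let $0<\tau\le1/M$, $b\ge1$, $B\ge2$ and $k\ge2048\,BK\ln(6b)$. Put $\tau'=\tau/(17B)$. Then*
$$\int(U_\tau-b)_+\,\mathrm d\gamma\le e^{-k}\quad\Longrightarrow\quad\int(U_{\tau'}-3b)_+\,\mathrm d\gamma\le e^{-Bk}.$$

*Proof.* **Step 1: a gradient bound.** Let $0<r\le1/M$. The Hessian of $\ln U_r$ at any point equals $r\operatorname{Cov}(\nu_{r,\theta})$ for some $\theta$. By (1) it is at most $KI$. Since $\mathbb EX=0$, Jensen's inequality gives $\ln U_r\ge-rM/2\ge-\ln2$ everywhere. Evaluating the quadratic upper bound for $\ln U_r$ at $z-\nabla\ln U_r(z)/K$ gives
$$\|\nabla U_r\|^2\le2K\,U_r^2\ln(2U_r).\tag{6}$$

**Step 2: the set $\{U_r\ge2b\}$ is very small.** Fix $0<r\le\tau'$ and suppose that this set is nonempty. Put $\rho^2=r/\tau$ and $\beta=\rho^2/(1-\rho^2)\le1/(16B)$. The Mehler operator
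$$\mathcal Mh(z)=\mathbb E\,h\big(\rho z+\sqrt{1-\rho^2}\,Z\big)$$
preserves $\gamma$-integrals. A Gaussian integral shows that $\mathcal MU_\tau=U_r$. So $U_r=G+F$, where
$$G=\mathcal M\min\{U_\tau,b\},\qquad F=\mathcal M(U_\tau-b)_+.$$
We have $0\le G\le b$, and Gaussian integration by parts gives $\|\nabla G\|\le b\sqrt\beta\le b$. The function $F(z)e^{\beta\|z\|^2/2}$ is the Laplace transform of a nonzero positive measure. Hence $F>0$ and $\nabla^2\ln F\succeq-\beta I$.

By Markov's inequality, the set $A=\{F\le2e^{-k}\}$ has $\gamma(A)\ge1/2$. Take $z\in A$ and a point $x$ with $U_r(x)\ge2b$. Then $F(z)<b\le F(x)$, so some point $y$ on the segment from $z$ to $x$ has $F(y)=b$. At that point $U_r(y)\le2b$, and (6) gives
$$\|\nabla\ln F(y)\|\le\frac{\|\nabla U_r(y)\|+\|\nabla G(y)\|}b\le2\sqrt{2K\ln(4b)}+1\le4\sqrt{K\ln(6b)}.$$
Write $\ell=\|z-y\|$. Expanding $\ln F$ around $y$, and using $\ln F(y)\ge0$, we get
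$$\ln2-k\ge\ln F(z)\ge-4\ell\sqrt{K\ln(6b)}-\frac{\ell^2}{32B}.$$
If $\ell^2<8Bk$, each of the two subtracted terms is at most $k/4$. This would give $k\le2\ln2$, which is false. So $\|x-z\|^2\ge8Bk$ for every $z\in A$.

Gaussian concentration now gives $\gamma(U_r\ge2b)\le e^{-4Bk}$. By (2) the same measure is at most $\sqrt{rM}$. Taking the geometric mean,
$$\gamma(U_r\ge2b)\le e^{-2Bk}(rM)^{1/4}\qquad(0<r\le\tau').\tag{7}$$

**Step 3: from measure to excess mass.** A set of small Gaussian measure could still carry a large part of $\int U_r\,\mathrm d\gamma$. We exclude this by using (7) for all $r\le\tau'$ at once.

Choose a $C^2$ function $\psi$ that vanishes on $[0,2b]$, such that $\psi''$ is supported in $[2b,3b]$, $0\le\psi''\le2/b$ and $\int\psi''=1$. Then
$$(u-3b)_+\le\psi(u)\le(u-1)_+.$$
Let $(W_r)$ be a standard Brownian motion, and set
$$N_r=\mathbb E_X\,e^{\langle X,W_r\rangle-r\|X\|^2/2}=U_r(W_r/\sqrt r).$$
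For $r>0$ this is a continuous martingale, with
$$\mathrm d\langle N\rangle_r=r^{-1}\|\nabla U_r(W_r/\sqrt r)\|^2\,\mathrm dr.$$
Itô's formula on $[r_0,\tau']$, with localization and Fatou's lemma, gives
$$\int\psi(U_{\tau'})\,\mathrm d\gamma\le\int\psi(U_{r_0})\,\mathrm d\gamma+\frac12\int_{r_0}^{\tau'}\!\!\int\psi''(U_r)\|\nabla U_r\|^2\,\mathrm d\gamma\,\frac{\mathrm dr}r.$$
By (2), the first term on the right tends to $0$ as $r_0\to0$. By (6),
$$\tfrac12\psi''(U_r)\|\nabla U_r\|^2\le18\,bK\ln(6b)\,\mathbf 1\{U_r\ge2b\}.$$
Also $\int_0^{\tau'}(rM)^{1/4}\,\mathrm dr/r\le4$. So (7) and the lower bound on $k$ yield
$$\int(U_{\tau'}-3b)_+\,\mathrm d\gamma\le72\,bK\ln(6b)\,e^{-2Bk}\le e^{-Bk}.\qquad∎$$

The next lemma combines the heat flow transport of Kim and Milman (2012), see also Mikulincer and Shenfeld (2023), with the conductance argument of Andrieu et al. (2024).

**Lemma 3 (Spectral gap for the posterior).** *Assume [A1]. Let $0<\tau\le1$, $\pi=\nu_{\tau,0}$ and $\eta^2=1/(Kd)$. Let $P$ be the chain that holds with probability $1/2$, and otherwise proposes $y=x+\eta Z$ and accepts with probability $\pi(y)/(\pi(x)+\pi(y))$. Then $P$ is reversible for $\pi$, has nonnegative spectrum, and has spectral gap at least*
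$$\lambda=\frac{c}{Kd}\Big(\frac\tau{4K}\Big)^K.$$
*One step costs $O(1)$ expected queries.*

*Proof.* Reversibility is immediate, and holding makes the spectrum nonnegative. The cost follows from Lemma 6.

**Transport.** Let $\pi^s=\pi*\varphi_s$ and $s_*=2K/\tau$. The posteriors of $\pi$ at noise level $s$ are the laws $\nu_{\tau+1/s,\theta}$. By (1), their covariance is at most $\min\{s+Ls^2/(1+s),\,K/\tau\}\,I$. Lemma 1 then gives
$$-\frac1sI\preceq\nabla^2\ln\pi^s\preceq\frac L{1+s}I,\qquad \nabla^2\ln\pi^{s_*}\preceq-\frac1{2s_*}I.$$
By Lemma 7(i), $\pi^{s_*}$ is a $\sqrt{2s_*}$-Lipschitz image of $\gamma$.

On $[s_0,s_*]$ with $s_0>0$, the field $-\frac12\nabla\ln\pi^s$ is smooth and globally Lipschitz. Its continuity equation is the heat equation satisfied by $\pi^s$. So its backward flow maps $\pi^{s_*}$ to $\pi^{s_0}$. By Grönwall's inequality, this map is $(1+s_*)^{L/2}$-Lipschitz. Compose the two maps and let $s_0\to0$, using tightness and the Arzelà–Ascoli theorem. Since $2s_*(1+s_*)^L\le(2s_*)^K$, we find that $\pi$ is a $\Lambda$-Lipschitz image of $\gamma$ with $\Lambda^2=(4K/\tau)^K$.

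**Overlap.** The potential $V=f_*+\tau\|\cdot\|^2/2$ is $K$-smooth. The event $\langle\nabla V(x),Z\rangle\le0$ has probability at least $1/2$ and is independent of $\|Z\|$. On this event, the acceptance probability is at least $\frac12e^{-\|Z\|^2/(2d)}$. So the mean acceptance probability is at least $e^{-1/2}/4\ge0.15$.

Let $\|x-x'\|\le\eta/10$, with $\pi(x)\ge\pi(x')$. Every proposal is at least as likely to be accepted from $x'$ as from $x$. The two proposal laws are within TV distance $0.05$. Hence
$$D_{\rm TV}\big(P(x,\cdot),P(x',\cdot)\big)\le1-\tfrac12(0.15-0.05)=\tfrac{19}{20}.$$

**Conductance.** For a measurable set $A$, let
$$A_1=\{x\in A:P(x,A^c)<\tfrac1{40}\},\qquad A_2=\{x\notin A:P(x,A)<\tfrac1{40}\},$$
and let $A_3$ be the complement of $A_1\cup A_2$. The sets $A_1$ and $A_2$ are at distance at least $\eta/10$. Their preimages under the transport map are therefore at distance at least $\eta/(10\Lambda)$. Gaussian isoperimetry gives
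$$\pi(A_3)\ge c\,\frac\eta\Lambda\min\{\pi(A_1),\pi(A_2)\}.$$
If $\pi(A_1)<\pi(A)/2$ or $\pi(A_2)<\pi(A^c)/2$, then $\pi(A_3)\ge\frac12\min\{\pi(A),\pi(A^c)\}$ directly. In all cases, reversibility gives
$$\int_AP(x,A^c)\,\mathrm d\pi\ge\frac{\pi(A_3)}{80}\ge c\,\frac\eta\Lambda\min\{\pi(A),\pi(A^c)\}.$$
Lemma 7(ii) completes the proof. ∎

**Lemma 4 (The hard targets are admissible).** *For suitable $c_2,c_1,L_0$, every target in Appendix B.5 satisfies [A1] and [A2]. Moreover, $Z_\xi\ge2^{-k}$ for all $\xi$.*

*Proof.* Call a positive function $h$ *$A$-doubling* if $h*\varphi_{2s}\le A\,h*\varphi_s$ everywhere, for all $s>0$. Suppose that $h$ is $C^k$-doubling on $\mathbb R^k$. Under the law proportional to $h(x)\varphi_s(x-y)$, Jensen's inequality gives
$$\mathbb E\|x-y\|^2\le4s\ln\mathbb E\,e^{\|x-y\|^2/(4s)}=4s\ln\frac{2^{k/2}(h*\varphi_{2s})(y)}{(h*\varphi_s)(y)}\le Cks.\tag{8}$$

**$W_\xi$ is $C^k$-doubling.** Let $\omega$ be the factor of $W_\xi$ in one coordinate, and fix $s$. Write $\omega=\omega_{\rm lo}\,\omega_{\rm hi}$, where $\omega_{\rm hi}$ collects the factors of frequency $4^j/\sigma\ge3/\sqrt s$. Number these factors $i=0,1,\dots$ by increasing frequency, and expand their product into complex exponentials.

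Consider the terms whose highest nonconstant factor is the $i$-th. Their coefficients have total modulus $\frac12(3/2)^i$. By lacunarity, their frequencies have modulus at least $2\cdot4^i/\sqrt s$. Since $\sum_{i\ge0}\frac12(3/2)^ie^{-2\cdot16^i}<\frac12$,
$$\tfrac12\le\omega_{\rm hi}*\varphi_{s'}\le\tfrac32\qquad\text{for all }s'\ge s.\tag{9}$$
For $s=\sigma^2$ all factors are high, which proves $Z_\xi\ge2^{-k}$.

The function $\ln\omega_{\rm lo}$ is $a$-Lipschitz with $a=4/\sqrt s$. Let $G\sim\mathcal N(0,s')$ with $s'\in\{s,2s\}$. Bounding $e^{a|G|}$ by $e^{aG}+e^{-aG}$, shifting the Gaussian and applying (9) gives
$$\mathbb E\big[\omega_{\rm hi}(y+G)e^{a|G|}\big]\le3e^{16}.$$
By Cauchy–Schwarz and (9), it follows that
$$\mathbb E\big[\omega_{\rm hi}(y+G)e^{-a|G|}\big]\ge\frac1{12e^{16}}.$$
So $\omega*\varphi_s$ and $\omega*\varphi_{2s}$ are both within constant factors of $\omega_{\rm lo}$. Thus $\omega$ is $C$-doubling, and $W_\xi$ is $C^k$-doubling.

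**$w_0$ and $w_\xi$ are $C^k$-doubling.** Write $e_j=b_j(2\pi\sigma^2)^{k/2}\varphi_{v_j}$. Since $J\le k$, we have $1\le b_j\le12^k$.

- If $v_j+s>\sigma^2$, then $e_j*\varphi_{2s}\le12^k$.
- Otherwise, some index $0\le i<j$ satisfies $v_j+s\le v_i\le4(v_j+s)$. Then $\varphi_{v_j+2s}\le2^k\varphi_{v_i+s}$, so $e_j*\varphi_{2s}\le24^k\,e_i*\varphi_s$.

Summing over $j$ shows that $w_0$ is $C^k$-doubling. So is $w_\xi$, because
$$\tfrac12(w_0+W_\xi/Z_\xi)\le w_\xi\le w_0+W_\xi/Z_\xi.$$

**Second moment.** Let $w$ be $w_0$ or $w_\xi$. Then $\int w\,\varphi_{\sigma^2}\ge8^J$. Applying (8) to $W_\xi$ with $y=0$ and $s=\sigma^2$,
$$\int\|x\|^2w\,\varphi_{\sigma^2}\le k\sigma^2\Big(C+\sum_{j=0}^J2^j\Big)\le Ck\sigma^22^J.$$
So the first $k$ coordinates have second moment at most $Cc_2M\le M/2$. The others contribute at most $d\le M/2$.

**Smoothness of the potential.** By (5), $\|\nabla\ln W_\xi\|\le C\sqrt k/L$ and $\|\nabla^2\ln W_\xi\|\le C/L^2$. Also $W_\xi/Z_\xi\le w_\xi$, $0\le\chi'\le1$ and $u\chi''(u)\le C$.

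For the terms of $w_0$, set $e_{-1}=1$. Then $e_j\le16^ke_{j-1}\exp(-3\|x\|^2/(8v_j))$. Taking logarithms and using $\ln u\le u$ gives
$$\frac{\|x\|^2}{v_j}\,e_j\le8k\,e_j+3e_{j-1}.$$
Moreover,
$$\|\nabla e_j\|\le v_j^{-1/2}\Big(1+\frac{\|x\|^2}{v_j}\Big)e_j,\qquad \|\nabla^2e_j\|\le v_j^{-1}\Big(1+\frac{\|x\|^2}{v_j}\Big)e_j.$$
Summing all contributions, with $v_j\ge L^2$, gives $\|\nabla w\|\le Ckw/L$ and $\|\nabla^2w\|\le Ckw/L^2$. Hence $\|\nabla^2\ln w\|\le Ck^2/L^2\le1$ for small $c_1$. So the potential is $2$-smooth.

**Assumption [A1].** The last $d-k$ coordinates are independent standard Gaussians at all times, so only the first $k$ need checking. By Lemma 1 we must bound $(1+s)\|\Sigma_s(y)-sI\|/s^2$.

For $s\le1/4$, the posterior potential has Hessian between $(1/s-2)I$ and $(1/s+2)I$. The Cramér–Rao and Brascamp–Lieb inequalities give
$$\frac s{1+2s}I\preceq\Sigma_s(y)\preceq\frac s{1-2s}I.$$
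So the quantity to be bounded is at most $5$.

For $s>1/4$, the posterior is proportional to $w(x)\varphi_{s'}(x-y')$ for some $y'$ and some $s'\le s$. By (8), $0\preceq\Sigma_s(y)\preceq Cks\,I$. So the quantity is at most $Ck$, which is at most $L$ for small $c_1$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 5.** *Suppose that $f_*$ is $L$-smooth and [A2] holds. Then:*

*(i) $\|\nabla f_*(x)\|\le L(\|x\|+\sqrt M)$ for all $x$;*

*(ii) $p_*\ge e^{-CH}$ on $[0,1]^d$;*

*(iii) $p_*(y)\le e^{Ld/8}\,p_*\big(\|x\|\ge\|y\|-\sqrt d/2\big)$ for all $y$.*

*Proof.* (i) Both $p_*$ and $\nabla p_*$ are integrable, so $\mathbb E_{p_*}\nabla f_*=0$. Hence $\|\nabla f_*(0)\|\le L\,\mathbb E\|x\|\le L\sqrt M$.

(ii) The ball of radius $\sqrt{2M}$ has mass at least $1/2$. So it contains a point $z$ with $p_*(z)\ge\varphi_1(z)/2\ge e^{-M-d}/2$. By (i), $f_*$ changes by at most $CH$ between $z$ and any point of $[0,1]^d$.

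(iii) For $u\in[-\frac12,\frac12]^d$, smoothness gives
$$p_*(y+u)\ge p_*(y)\exp\big(-\langle\nabla f_*(y),u\rangle-Ld/8\big).$$
Integrate over $u$ and apply Jensen's inequality. ∎

**Lemma 6 (Coins from either oracle).** *Let $f_*$ be $L$-smooth, and let $\Delta=f_*(x)-f_*(y)+a$ with $x,y,a$ known. With $O(1+L\|x-y\|^2)$ expected queries of either type, one can flip:*

*(i) a coin of probability $e^\Delta$, provided that $\Delta\le-2$;*

*(ii) a coin of probability $e^\Delta/(1+e^\Delta)$.*

*Proof.* With value queries this is immediate. With gradient queries, write $\Delta=a+\int_0^1h$, where
$$h(u)=\langle\nabla f_*(y+u(x-y)),\,x-y\rangle.$$
This function is $L\|x-y\|^2$-Lipschitz. So $O(1+L\|x-y\|^2)$ queries give a step function $\hat h$ with $|h-\hat h|\le1$. Put $\hat\Delta=a+\int_0^1\hat h$.

One more query, at a uniform $u$, gives a coin of conditional probability $(1+h(u)-\hat h(u))/2$. Its overall probability is $(1+\Delta-\hat\Delta)/2$. Flip a $\mathrm{Poisson}(2)$ number of independent such coins. They all succeed with probability
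$$q=e^{\Delta-\hat\Delta-1}\ge e^{-2}.$$

For (i), require success of both a $q$-coin and a coin of known probability $e^{\hat\Delta+1}\le e^{\Delta+2}\le1$.

For (ii), repeat the following round. With probability $1/(1+e^{\hat\Delta+1})$ output $0$. Otherwise flip a $q$-coin, and output $1$ if it succeeds. The odds of outputting $1$ are $qe^{\hat\Delta+1}=e^\Delta$, and the expected number of rounds is at most $e^2$. ∎

**Lemma 7 (Quoted results).**

*(i) (Caffarelli, 2000.) If a probability density $p$ satisfies $\nabla^2\ln p\preceq-a^{-2}I$, then $p$ is the image of $\gamma$ under an $a$-Lipschitz map.*

*(ii) (Lawler and Sokal, 1988.) Suppose that $P$ is reversible for $\pi$, and $\int_AP(x,A^c)\,\mathrm d\pi\ge\Phi\min\{\pi(A),\pi(A^c)\}$ for all measurable $A$. Then the spectral gap of $P$ is at least $\Phi^2/8$.*

*(iii) (Huber, 2016.) Let $A>1$ and $\delta\in(0,1)$ be known. Given independent flips of a coin of unknown probability $p$ with $Ap\le1-\delta$, one can flip a coin of probability exactly $Ap$ using at most $CA/\delta$ flips in expectation.*
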